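# ALL (1+ε)-SHORTEST PATH TREES IN NEAR-LINEAR TIME ON MINOR-FREE NETWORKS OF BOUNDED ASYMMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that reoptimization can reduce the work per origin of a shortest path computation from linear to polylogarithmic, if a small relative error is accepted. Consider a connected network on $n$ nodes with no $K_h$ minor, for instance a planar one. Suppose that its arc lengths lie in $[1,C]$ and that every arc has a reverse arc at most $\lambda$ times as long. We order all $n$ origins and give each a spanning arborescence whose paths are within a factor $1+\varepsilon$ of shortest, so that the entire sequence takes only $n(\lambda\varepsilon^{-1}\log nC)^{O(h^2)}$ arc exchanges. A randomized algorithm finds the order and the exchanges within the same expected time. As a consequence, these networks admit interval routing with stretch $1+\varepsilon$ and, for fixed $h,\lambda,\varepsilon$, a number of intervals at each node that is at most its degree times a polynomial in $\log nC$. We also show that the dependence on $1/\varepsilon$ and on $\lambda$ must be at least polynomial, and that the dependence on $h$ cannot be polynomial.

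## INTRODUCTION

A traffic assignment procedure needs, at each iteration, a shortest path tree from every origin. Florian, Nguyen and Pallottino [9], following an observation of Gallo [10], obtained each tree from the preceding one by dual simplex pivots. Their bound is $n-1$ pivots per origin. On two road networks of about a thousand nodes they observed averages between 73 and 141, and a well chosen sequence of origins lowered the count considerably. This raises a basic question. Can the origins of a road-like network always be ordered so that all the trees together cost little more than one of them?

The answer is known when the origins lie on one face of a planar network. Klein [13] finds all their trees with $O(n)$ pivots in $O(n\log n)$ time, and Cabello, Chambers and Erickson [4] extend this to surfaces of bounded genus. These arguments depend on the cyclic order around the face. The general method for ordering a family of sets with few changes, due to Chazelle and Welzl [5], applies to families of bounded VC-dimension. Le and Wulff-Nilsen [14] showed that the shortest path trees of planar digraphs do not form such a family.

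Approximate methods give other partial answers. Distance oracles and routing schemes with stretch $1+\varepsilon$ exist for planar networks [18] and for undirected minor-free networks [2], and the oracles can now be built in near-linear time [19]. They choose a route for each origin-destination pair, and the routes of one origin need not form a tree. Ramsey spanning trees [1] do give one tree to each origin of an undirected network. They use $kn^{1/k}$ trees in all, but their stretch is $O(k\log\log n)$.

We answer the question affirmatively for stretch $1+\varepsilon$ and all $n$ origins, on two-way networks of bounded asymmetry that exclude a fixed minor. The bound holds node by node: over the whole sequence, a node $v$ changes its predecessor at most $\deg(v)$ times a polynomial in $\varepsilon^{-1}\log nC$. To our knowledge no near-linear bound on the total was known, even for undirected planar networks and without regard to computing time. The statement is false for exact trees, and false for every constant stretch when the asymmetry is unrestricted.

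The main idea is to pair origins that have nearly the same distances to a sparse system of small connected sets, which we call gates. Any good tree for one origin of a pair becomes a good tree for the other after reoptimization on a set of nodes fixed in advance. The gates can be chosen so that these sets overlap very little.

Several ingredients come from earlier work. Bourneuf and Pilipczuk [3] applied weak colouring orders to clusters of small diameter, and separated points by deleting a few clusters. Li and Parter [15] counted distance patterns by VC-dimension, and Joret and Rambaud [12] combined such counts with weak colouring orders. Repeated pairing is used in [5].

We first state the problem and recall three known results. We then construct the gates and analyse one change of root. The complete algorithm and two applications follow, and the last section before the conclusion gives the lower bounds.

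## THE CHANGE OF ROOT PROBLEM AND THREE KNOWN RESULTS

Let $G=(N,A)$ be a directed network with $n\ge2$ nodes, no loops or parallel arcs, and lengths $c_{ij}\in[1,C]$. We assume that $G$ is *$\lambda$-symmetric*:

$$(i,j)\in A\ \Longrightarrow\ (j,i)\in A\ \text{ and }\ c_{ji}\le\lambda c_{ij}. \tag{1}$$

We may take $\lambda$ to be an integer. Undirected networks have $\lambda=1$. The underlying undirected graph is assumed connected and without a $K_h$ minor, where $h\ge4$ is given. For planar networks $h=5$.

Write $d(u,v)$ for the distance from $u$ to $v$, and $B(s,\rho)=\{v\mid d(s,v)\le\rho\}$. An *$\alpha$-tree for $s$* is a spanning arborescence rooted at $s$ in which the path to each node $v$ has length at most $\alpha d(s,v)$.

In a sequence of arborescences, a *change at $v$* occurs whenever $v$ has different predecessors in two consecutive members. A root has a null predecessor. Spanning arborescences are bases of the shortest path linear program, so $j$ changes can be carried out by at most $j$ basis exchanges. We do not require these bases to be dual feasible.

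Fix $0<\varepsilon\le1/2$ and put

$$\Lambda=\lambda\varepsilon^{-1}\log(nC).$$

Logarithms are to base 2, the constants in $O(\cdot)$ are absolute, and operations on real numbers take unit time. We use the standard fact that, given sources with initial labels, the $t$ best sources of every node can be found in time $O(t|A|\log n)$. This is done by a label-setting method in which each node accepts labels from at most $t$ distinct sources.

The first result is the bound on weak colouring numbers of van den Heuvel et al. [11, Theorem 1.4], taken at radius $2r$ and slightly weakened.

**Proposition 1:** Let $H$ be an undirected graph with no $K_h$ minor, let $r\ge1$, and put $W=h(4r+1)^{h-1}$. There are a linear order of the vertices and sets $\mathrm{WR}(x)$ of at most $W$ vertices with the following property. If $Q$ is a connected set of at most $2r+1$ vertices, then $\min Q\in\mathrm{WR}(x)$ for every $x\in Q$.

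In particular, every subgraph has a vertex of degree less than $W$. Hence $|A|\le2Wn$. By repeatedly deleting a vertex of least degree, we can also assign each edge to one of its ends so that no node receives more than $W$ edges.

The second result is a form of the VC-dimension bound for balls [6, 14]. We include a short proof.

**Proposition 2:** In a digraph with positive lengths and no $K_h$ minor, fix nodes $y_1,\dots,y_m$, not necessarily distinct, and numbers $t_1,\dots,t_m$. As $x$ ranges over the nodes, the set $I(x)=\{l\mid d(x,y_l)\le t_l\}$ takes at most $(m+1)^{h-1}$ values.

**Demonstration:** By the Sauer–Shelah lemma, it suffices to show that no $h$ indices are shattered. Suppose that $1,\dots,h$ are shattered, and ignore the other indices.

Put each node $u$ that reaches some $y_l$ in the cell $V_l$ for which $d(u,y_l)-t_l$ is least, breaking ties by index. A shortest path from a node of $V_l$ to $y_l$ stays in $V_l$. A node $x$ with $I(x)=\{l\}$ belongs to $V_l$. Thus each cell $V_l$ is connected and contains $y_l$.

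Take $x$ with $I(x)=\{i,j\}$, say $x\in V_i$. For $u$ on a shortest path from $x$ to $y_j$, and $l\ne i,j$,

$$d(u,y_j)-t_j\le-d(x,u)<d(u,y_l)-t_l .$$

This path therefore stays in $V_i\cup V_j$, and the two cells are adjacent. The cells form a $K_h$ minor, a contradiction. ∎

The third result uses the clustering of Miller, Peng and Xu [16]; see also Filtser [8].

**Proposition 3:** For every integer $q\ge1$ there is an integer $r=O(\lambda q\log^2n)$ with the following property. Given $\eta>0$, one can partition $N$ in expected time $O(|A|\log^2n)$ into *clusters*, each with a rooted spanning tree, so that:

(i) the tree path between a node and the root of its cluster has length at most $\eta/2$ in each direction;

(ii) every walk of length at most $q\eta$ meets at most $r$ clusters.

**Demonstration:** Let $\bar d$ be the distance for the symmetric lengths $\max(c_{ij},c_{ji})$. Put $\ell=\ln4n$, $\mu=\eta/(2\ell)$ and $t=\lceil7\ell\rceil$. Draw independent exponential variables $\xi_u$ of mean $\mu$. Assign $v$ to the node $u$ with the largest *score* $\xi_u-\bar d(u,v)$.

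One label-setting computation produces the clusters, together with shortest path trees of depth at most $\max_u\xi_u$. This maximum exceeds $\eta/2$ with probability at most $1/4$.

If the cluster of $u$ meets the $\bar d$-ball of radius $\mu$ about $v$, then the score of $u$ at $v$ is within $2\mu$ of the best. When $n>t$, condition on the $(t+1)$-st best score at $v$ and on the set of the $t$ better nodes. By lack of memory, each of these independently exceeds that score by more than $2\mu$ with probability at least $e^{-2}$. So more than $t$ scores lie within $2\mu$ of the best with probability at most $(1-e^{-2})^t\le1/(4n)$.

With probability at least $1/2$ none of these failures occurs. We test this by computing the $t+1$ best scores at every node, and repeat if necessary. By (1), the nodes of a walk of length at most $q\eta$ are covered by $\lfloor2\ell\lambda q\rfloor+1$ balls of radius $\mu$. Take $r$ to be $t$ times this number. ∎

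## GROUPING THE ORIGINS BY TYPE

The following parameters are fixed from now on:

$$\delta=\frac1{\lceil3\varepsilon^{-1}\log n\rceil},\qquad q=\frac{864\lambda^3}{\delta^2},\qquad J=\lceil\log nC\rceil+1 .$$

Take $r$ from Proposition 3 and $W$ from Proposition 1, and put

$$L=4JW^5,\qquad M=L\,(3WLq)^{h-1}. \tag{2}$$

Then $q$, $J$ and $r$ are $\Lambda^{O(1)}$, while $W$ and $L$ are $\Lambda^{O(h)}$ and $M=\Lambda^{O(h^2)}$.

In this section and the next we fix a set $S\subseteq N$ of $k$ origins and a *scale* $\sigma>0$. Put

$$\rho=\frac{\sigma}{4\lambda},\qquad \eta=\frac{\delta\rho}{6},\qquad R=q\eta=\frac{36\lambda^2\sigma}{\delta}. \tag{3}$$

Apply Proposition 3, and let $H$ be the undirected graph obtained by contracting each cluster. An origin is located at the vertex of $H$ that contains it. We begin by deleting a few clusters so that no remaining cluster is near many origins.

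**Proposition 4:** One can find in time $O(r^2M|A|)$ a set $Z$ of at most $(r+1)W^3k/M$ clusters such that every vertex of $H-Z$ is joined to at most $M$ origins by paths in $H-Z$ with at most $r$ edges.

**Demonstration:** Start with $Z=\emptyset$. While some vertex $x$ violates the condition, take such paths to $x$ from $M+1$ origins. Add to $Z$ every vertex lying on at least $(M+1)/W$ of these paths. One step adds at most $(r+1)W$ vertices.

For the analysis only, apply Proposition 1 to $H$. Call a vertex *popular* if, for at least $(M+1)/W$ origins, it lies in the set $\mathrm{WR}$ of the origin's location. There are at most $W^2k/M$ popular vertices.

The least vertex of each chosen path belongs to $\mathrm{WR}(x)$. Hence one vertex is least on at least $(M+1)/W$ of the paths. It is popular, it was not in $Z$, and it is added. There are therefore at most $W^2k/M$ steps, which gives the bound on $|Z|$.

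To obtain the running time, enforce the condition for paths of at most $j$ edges in successive phases $j=0,\dots,r$. At the start of phase $j$, build an acyclic graph with a state $(s,x,i)$ whenever $i\le j$ and origin $s$ is within $i$ edges of $x$ in $H-Z$. Join $(s,x,i)$ to $(s,x',i+1)$ when $x'$ equals $x$ or is adjacent to it. By the preceding phase, each pair $(x,i)$ with $i<j$ has at most $M$ states. The graph thus has size $O(rM|A|)$.

When a vertex enters $Z$, delete its states. Then repeatedly delete the states with $i\ge1$ that have no entering arc. Counters on layer $j$ reveal the violating vertices, and the paths are read backwards in time $O(rM)$ per step. There are at most $n$ steps in all, and the bound follows. ∎

Let $D\subseteq N$ be the union of the clusters in $Z$. A walk is *free* if none of its nodes, except possibly the last, lies in $D$. For $s\in S$, let $E(s)$ be the set of nodes reached from $s$ by free walks of length at most $R$. The nodes of $E(s)\cap D$ are the *entries* of $s$. If $s\in D$, its only entry is $s$ itself. Propositions 3(ii) and 4 give:

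$$\text{each cluster outside } Z \text{ meets } E(s) \text{ for at most } M \text{ origins } s. \tag{4}$$

A cluster in $Z$ may contain entries of very many origins, so we divide it further. Process its tree from the leaves to the root. At node $u$, consider the part of the subtree of $u$ that has not yet been detached. Detach this part if at least $2WM$ origins have an entry in it, or if $u$ is the root of the cluster. The detached part is a *gate* with root $u$. The gates are connected and partition $D$.

An origin *touches* a gate if it has an entry there. Let $Y(s)$ consist of $E(s)$ together with the tree path from each entry of $s$ to the root of its gate.

**Proposition 5:** Each node $v$ belongs to $Y(s)$ for at most $4WM\deg(v)$ origins $s$.

**Demonstration:** For $v\notin D$, use (4). For $v\in D$, the inclusion $v\in Y(s)$ means that $s$ has an entry in the part considered at $v$. If $v$ is not the root of a gate, fewer than $2WM$ origins do.

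If $v$ is the root of a gate, each child of $v$ in that gate accounts for fewer than $2WM$ origins. By (4), the node $v$ itself is an entry of at most $1+M\deg(v)$ origins. The sum is at most $4WM\deg(v)$. ∎

For a gate $P$, let $f_s(P)$ be the least length of a free walk from $s$ to $P$. The *type* of $s$ is the list of the gates it touches, with the integer $\lceil f_s(P)/\eta\rceil$ for each of them.

**Proposition 6:** The origins that touch at least one gate have at most $k/(2J)$ distinct types.

**Demonstration:** Contract every gate and every cluster outside $Z$, and apply Proposition 1 to the resulting minor $H^+$. Let $[s]$ be the vertex containing $s$.

Whenever $s$ touches $P$, choose a free walk of length at most $R$ from $s$ to $P$. Its image $Q(s,P)$ in $H^+$ is connected. The image has at most $r$ vertices, because only the last node of the walk lies in $D$. Put $y(s,P)=\min Q(s,P)$. Then

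$$y(s,P)\in\mathrm{WR}([s])\cap\mathrm{WR}(P), \tag{5}$$

and $y(s,P)$ is either $P$ or a cluster outside $Z$ that meets $E(s)$.

We first bound the number $g$ of gates. By (5), at most $Wk$ touching pairs have $y(s,P)=P$. By (4) and (5), there are at most $WMg$ other touching pairs. On the other hand, $g-|Z|$ gates are each touched by at least $2WM$ origins. Hence $2WM(g-|Z|)\le Wk+WMg$. Since $W\ge5r$,

$$g\le2|Z|+k/M\le W^4k/M. \tag{6}$$

Call a cluster outside $Z$ *heavy* if it lies in $\mathrm{WR}(P)$ for more than $L$ gates $P$. There are at most $Wg/L$ heavy clusters. Call $s$ *exceptional* if $E(s)$ meets one of them. By (4) and (6), the number of exceptional origins is at most

$$MWg/L\le W^5k/L=k/(4J).$$

Now let $s$ be an origin that is not exceptional and touches a gate. Let $y(s)=y(s,P_0)$ be the largest of the vertices $y(s,P)$. By (5), $y(s)$ takes at most $Wg$ values as $s$ varies.

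For any gate $P$ touched by $s$, the set $Q(s,P_0)\cup Q(s,P)$ is connected, has at most $2r$ vertices and contains $y(s)$. Its least vertex is $y(s,P)$. Therefore $y(s,P)\in\mathrm{WR}(y(s))$. Moreover, $y(s,P)$ is either $P$ itself or a cluster in $\mathrm{WR}(P)$ that is not heavy. Each of the at most $W$ choices of $y(s,P)$ thus leaves at most $L$ choices of $P$. So all gates touched by $s$ lie in a set $U$ of at most $WL$ gates that depends only on $y(s)$.

Delete from $G$ all arcs with tail in $D$, and identify each gate to one node. The resulting digraph has no $K_h$ minor, and $f_s(P)$ is a distance in it. Given $y(s)$, the type of $s$ is determined by the inequalities $f_s(P)\le t$ that hold for $P\in U$ and $t\in\{0,\eta,\dots,q\eta\}$. Proposition 2 allows at most $(3WLq)^{h-1}$ outcomes. By (2) and (6), these origins have at most

$$Wg\,(3WLq)^{h-1}\le W^5k/L=k/(4J)$$

types. Adding one type for each exceptional origin completes the proof. ∎

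The orders of Proposition 1 are never computed. The sets $E(s)$ and the values $f_s(P)$ come from label-setting searches that stop at $D$ and at distance $R$. By (4), these searches scan each arc at most $M$ times. The gates are formed by merging lists of origins, each child passing fewer than $2WM$ of them to its parent. Proposition 5 bounds the total size of the sets $Y(s)$, and equal types are found by sorting. The whole construction for one scale takes expected time $n\Lambda^{O(h^2)}$.

## CHANGING THE ROOT WITHIN A TYPE

Let $s\ne s'$ be origins of the same type, and suppose that

$$f_s(P)\le\sigma\quad\text{for some gate }P. \tag{7}$$

Their *repair set* is

$$X=B(s,\rho)\cup Y(s)\cup Y(s'). \tag{8}$$

Let $T'$ be any $\alpha$-tree for $s'$, with $1\le\alpha\le2$. The set $X$ does not depend on $T'$. Let $G'$ consist of $T'$ and all arcs of $G$ with both ends in $X$, and let $d'$ denote distance in $G'$.

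**Proposition 7:** For every node $v$, $\ d'(s,v)\le(\alpha+\delta)\,d(s,v)$.

**Demonstration:** We use the following transfer rule.

(∗) If one of $s,s'$ has a free walk of length $a\le R$ to a node $z\in D$, then the other has a walk to $z$, inside $X$, of length at most $a+2\eta$.

Indeed, the other origin has the same type, so it reaches an entry in the gate of $z$ by a free walk of length at most $\min(a+\eta,R)$. From that entry, go up to the root of the gate and down to $z$. These two tree paths lie in $X$, and each has length at most $\eta/2$.

Put $R_0=R/(4\lambda)=9\lambda\sigma/\delta$. From (3) we have $2\eta\le\sigma$ and $2R_0+4\eta+\lambda R_0\le R$. We first show that

$$d(s,v)\le R_0\ \Longrightarrow\ d'(s,v)\le\alpha d(s,v)+6\eta. \tag{9}$$

Let $Q$ be a shortest path from $s$ to $v$. If $Q$ avoids $D$, it lies in $E(s)$, and $d'(s,v)=d(s,v)$. Otherwise, (∗) applied at the first node of $Q$ in $D$ gives $d(s',v)\le d(s,v)+2\eta$. The path $Q'$ from $s'$ to $v$ in $T'$ then has length at most $\alpha d(s,v)+4\eta\le R$. There are two cases.

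*Case 1: $Q'$ meets $D$.* Apply (∗) at its first node in $D$, and then follow the rest of $Q'$. This proves (9). In particular, (9) holds for every $v\in D$.

*Case 2: $Q'$ avoids $D$.* Let $z$ be the last node of $Q$ in $D$. Follow $Q'$ to $v$, and then follow $Q$ backwards to $z$. This is a free walk from $s'$ of length at most $2R_0+4\eta+\lambda R_0\le R$. Hence the part of $Q$ from $z$ to $v$ lies in $E(s')\subseteq X$. Since (9) holds for $z$,

$$d'(s,v)\le\alpha d(s,z)+6\eta+d(z,v)\le\alpha d(s,v)+6\eta .$$

This establishes (9).

If $d(s,v)\le\rho$, a shortest path to $v$ lies in $B(s,\rho)$, so $d'(s,v)=d(s,v)$. If $\rho<d(s,v)\le R_0$, the proposition follows from (9), because $6\eta=\delta\rho$.

Finally let $d(s,v)>R_0$. By (7) and (∗), the origins $s$ and $s'$ reach a common node inside $X$ by walks of lengths at most $\sigma$ and $2\sigma$. By (1), both $d'(s,s')$ and $d(s',s)$ are at most $3\lambda\sigma$. Going to $s'$ and then along $T'$ gives

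$$d'(s,v)\le3\lambda\sigma+\alpha\bigl(3\lambda\sigma+d(s,v)\bigr)\le\alpha d(s,v)+\delta R_0\le(\alpha+\delta)d(s,v).\qquad∎$$

We keep the current arborescence in the dynamic tree structure of Sleator and Tarjan [17]. It supports links, cuts, sums and additions along paths, and the search for the nearest marked ancestor, each in amortized time $O(\log n)$.

**Proposition 8:** The tree $T'$ can be turned into an $(\alpha+\delta)$-tree for $s$, with changes only at nodes of $X$, in amortized time $O(W|X|\log n)$.

**Demonstration:** Form an auxiliary network on $X$. It contains the arcs of $G$ within $X$, which are listed from the at most $W$ edges assigned to each node. For each $x\in X-\{s'\}$ it also contains a *shortcut* to $x$ from its nearest proper $T'$-ancestor in $X$. The length of the shortcut is that of the corresponding path in $T'$.

A node outside $X$ has exactly one entering arc in $G'$. Hence, between consecutive visits to $X$, a path of $G'$ follows either an arc within $X$ or a shortcut. The auxiliary distances from $s$ therefore equal $d'$.

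Compute a shortest path tree from $s$ in the auxiliary network. A node reached by an original arc takes the tail of that arc as its predecessor. A node reached by a shortcut keeps its predecessor, and so does every node outside $X$.

Every $v\ne s$ now has a predecessor $u$ with $d'(s,v)=d'(s,u)+c_{uv}$. As lengths are positive, these arcs form a shortest path arborescence of $G'$, and Proposition 7 applies. The data structure is updated by making all the cuts and then all the links. ∎

## DESIGN AND ANALYSIS OF THE ALGORITHM

It remains to choose a scale for each origin. Suppose that $k=|S|>M$. Let $t_s$ be the distance from $s$ to its $(M+1)$-st nearest origin in $S$, counting $s$ itself. The *scale of $s$* is the power of two $\sigma_s$ with $\sigma_s/2<t_s\le\sigma_s$. Since $1\le t_s\le nC$, at most $J$ scales occur.

A *round* proceeds as follows. For each scale $\sigma$ that occurs, construct the gates and the types for the whole set $S$. Then form as many disjoint pairs as possible from origins that have scale $\sigma$ and equal type.

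**Proposition 9:** A round forms at least $k/4$ pairs, and each satisfies (7). Every node $v$ lies in at most $5JWM\deg(v)$ of their repair sets. The round takes expected time $n\Lambda^{O(h^2)}$.

**Demonstration:** Let $s$ have scale $\sigma$, and suppose that (7) fails. Then $B(s,\sigma)$ avoids $D$. This ball contains $M+1$ origins. Reversing the shortest paths to them gives free walks to $s$ of length at most $\lambda\sigma\le R$, which contradicts (4).

Thus every origin satisfies (7) at its own scale. By Proposition 6, at most $k/(2J)$ origins of each scale remain unpaired. At least $k/2$ origins are therefore paired.

Write $\rho_s=\sigma_s/(4\lambda)$. Among the origins $u$ with $v\in B(u,\rho_u)$, choose $s$ of largest scale. Each such $u$ satisfies

$$d(s,u)\le d(s,v)+\lambda d(u,v)\le(1+\lambda)\rho_s\le\sigma_s/2<t_s .$$

So $v$ lies in at most $M$ of these balls. By Proposition 5, it lies in at most $4WM\deg(v)$ sets $Y(\cdot)$ at each scale. Each origin belongs to at most one pair, and the bound on the repair sets follows.

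The numbers $t_s$ are found by computing the $M+1$ best sources of each node in the reversed network. The searches for the balls scan each arc at most $M$ times. The remaining work was bounded after Proposition 6. ∎

The complete algorithm has four steps.

(0) Set $S=N$.

(1) While $|S|>M$, perform a round. For each pair $(s,s')$, record its repair set, call $s'$ the *parent* of $s$, and remove $s$ from $S$ at the end of the round.

(2) The parent relation is a forest on $N$ with at most $M$ roots. For each root in turn, compute an exact shortest path tree, output the root, and perform step (3).

(3) Traverse the descendants of this root depth first. On descending from $s'$ to $s$, apply Proposition 8 and output $s$. On returning to $s'$, undo the changes made on that descent.

The tree of an origin is the one held when that origin is output. Only the first tree and the net changes between outputs are written.

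**Theorem 1:** Let $G$ be a connected $\lambda$-symmetric network with no $K_h$ minor and lengths in $[1,C]$, and let $0<\varepsilon\le1/2$. The algorithm produces an order $s_1,\dots,s_n$ of all nodes and a $(1+\varepsilon)$-tree $T_i$ for each $s_i$, such that the number of changes at each node $v$ is at most

$$\deg(v)\,\bigl(\lambda\varepsilon^{-1}\log nC\bigr)^{O(h^2)} .$$

The total number of changes and the expected running time are both $n(\lambda\varepsilon^{-1}\log nC)^{O(h^2)}$. The bounds on stretch and on changes hold on every run.

**Demonstration:** Each round leaves at most three quarters of the origins, and leaves at least one. Hence there are at most $3\log n$ rounds. A parent survives the round in which its child is removed, so the forest has depth at most $3\log n$. By induction and Proposition 8, an origin at depth $j$ receives a $(1+j\delta)$-tree, and $1+j\delta\le1+\varepsilon\le2$.

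The predecessor of $v$ is altered at most $M$ times in step (2). In step (3) it is altered at most twice for each repair set containing $v$. By Proposition 9, the number of changes at $v$ is at most

$$M+30JWM\deg(v)\log n=\deg(v)\,\Lambda^{O(h^2)} .$$

Summing over $v$ and using $|A|\le2Wn$ bounds the total number of changes. The same sum bounds the total size of the repair sets. The running time now follows from Propositions 8 and 9 and from the at most $M$ ordinary shortest path computations of step (2). ∎

If only some nodes are origins, one omits the others from the sequence. This does not increase the number of changes.

Our first application is to interval routing. Here the nodes are numbered, and a node chooses the outgoing arc from the interval that contains the number of the destination. For general undirected networks, Eilam, Gavoille and Peleg [7] obtain stretch 5 with about $n^{3/2}$ intervals in all. The schemes of stretch $1+\varepsilon$ in [2, 18] use longer, structured addresses.

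**Corollary 1:** Under the assumptions of Theorem 1, the nodes can be numbered $1,\dots,n$ so that $G$ has an interval routing scheme of stretch $1+\varepsilon$ with at most $\deg(v)\Lambda^{O(h^2)}$ intervals at node $v$. A message carries only the number of its destination.

**Demonstration:** Apply Theorem 1 to the reversed network and give $s_i$ the number $i$. Node $v$ forwards a message for $i$ to its predecessor in $T_i$. This predecessor is constant between consecutive changes at $v$. ∎

The second application is the loading step of traffic assignment. It allows a demand that is positive on all $n^2$ pairs.

**Corollary 2:** Under the assumptions of Theorem 1, let the demand from $s$ to $v$ be $a_sb_v+e_{sv}\ge0$, where the $p$ nonzero numbers $e_{sv}$ are given in a list. In expected time $n\Lambda^{O(h^2)}+O(p\log n)$ one can compute the total arc flows of an assignment in which each origin uses one tree and each route is within a factor $1+\varepsilon$ of shortest.

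**Demonstration:** Replay the changes in a dynamic forest. Let $a$ be the sum of $a_s$ over the origins already served. At each node keep the sum $\beta$ of $b_v$ over its subtree, and a number $\varphi$ such that its entering arc has accumulated flow $a\beta+\varphi$ since it last entered.

Serving $s$ increases $a$ by $a_s$ and adds each listed $e_{sv}$ to $\varphi$ along the path to $v$. A link or cut changes $\beta$ by a common amount $\Delta$ along one path, and adding $-a\Delta$ to $\varphi$ on that path preserves the flows. An entering arc starts with $\varphi=-a\beta$. An arc's flow is added to its total when it leaves, or at the end. Each of these operations takes amortized time $O(\log n)$. ∎

## LOWER BOUNDS

We now show that the approximation, the bound on asymmetry and the excluded minor are all needed. The bounds hold for every order of the origins and every choice of admissible trees.

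**Theorem 2:** Each of the following holds for infinitely many $n$.

(a) Some undirected planar network with unit lengths requires $\Omega(n^{3/2})$ changes for stretch $1+\varepsilon$, whenever $0\le\varepsilon\le1/(2\sqrt n)$.

(b) For every $\alpha\ge1$, some two-way planar network with $\lambda,C\le3\alpha^2\sqrt n$ requires $\Omega(n^{3/2})$ changes for stretch $\alpha$.

(c) Some undirected network with unit lengths and no $K_h$ minor, where $h=O(\log n)$, requires $\Omega(n^2/\log n)$ changes for every stretch below 2.

**Demonstration:** For (a) and (b), take the grid with nodes $(x,y)$, $1\le x,y\le p$. For each edge on the side $y=1$ or the side $x=1$, add $p$ *extra* nodes adjacent to both of its ends. The graph is planar and $p^2\le n<3p^2$. We show that the trees of any two grid origins differ at $p$ or more nodes, which forces $p(p^2-1)$ changes. By symmetry, let the origins be $(x,y)$ and $(x',y')$ with $x<x'$. Let $v$ be any extra node adjacent to $u=(x,1)$ and $u'=(x+1,1)$.

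(a) Distances from grid nodes are integers below $2p$, so the trees must be exact. The first origin is strictly closer to $u$ and the second is strictly closer to $u'$. The predecessor of $v$ is therefore $u$ in one tree and $u'$ in the other.

(b) Give length 1 to the grid arcs that decrease a coordinate. Give length $3\alpha^2p$ to the other grid arcs and to the arcs leaving extra nodes. An arc into an extra node has length 1 from the end with the larger coordinate, and length $2\alpha p$ from the other end.

The first origin reaches $v$ through $u$ at cost below $3\alpha p$, while any path through $u'$ costs at least $3\alpha^2p$. The second reaches $v$ through $u'$ at cost below $2p$, while the arc $(u,v)$ alone costs $2\alpha p$. The predecessors of $v$ are again forced and different.

(c) Take $2t$ hubs $w_{j,0},w_{j,1}$, $1\le j\le t$. For each $x\in\{0,1\}^t$ add a node $s_x$ adjacent to all the hubs $w_{j,x_j}$. For each $j$ add a group of $\lceil2^t/t\rceil$ nodes adjacent to both $w_{j,0}$ and $w_{j,1}$. Then $n=\Theta(2^t)$. The hubs cover all edges, so there is no $K_{2t+2}$ minor.

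From $s_x$, a node of group $j$ is at distance 2 through $w_{j,x_j}$, and any path that enters it from the other hub has length at least 4. Its predecessor is thus forced. The trees of any two nodes $s_x$ differ on a whole group, which gives at least $(2^t-1)2^t/t$ changes. ∎

## CONCLUSION

On minor-free networks of bounded asymmetry with polynomially bounded lengths, a good sequence of origins always exists for $(1+\varepsilon)$-shortest paths. For fixed $\varepsilon$, the sequence and its trees can be found with polylogarithmic expected work per origin. This gives a worst-case counterpart to the savings observed in [9].

The result is asymptotic. The exponent of the logarithm is large, we report no computations, and our exchanges are not dual simplex pivots for the original lengths. It would be useful to find the true power of the logarithm for planar networks, and to decide whether (1) can be relaxed to allow one-way arcs that have short return routes.
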